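\documentclass[aps,prb,twocolumn,amsmath,amssymb]{revtex4-1}
\usepackage{hyperref}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\title{Prime times and the limits of the large-$q$ solution of a chaotic Floquet chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far two results of Chan, De Luca and Chalker for a chaotic Floquet chain can be extended. The chain has $L$ sites of dimension $q$, and its Floquet operator $W$ is a brickwork of Haar-random gates. For $q\to\infty$ at fixed $L$ and time $t>0$, the spectral form factor is $K(t)=t$ and local autocorrelations vanish. We show that the limits to this behaviour depend on the least prime factor $p$ of $t$. For an open chain, fixed $t\ge2$ and $q\to\infty$, one has $K(t)\to t$ if and only if $L\ll q^{2t(1-1/p)}$. The threshold is visible in typical samples: for $L$ of order $q^{2t-3}$, $|\Tr W^t|^2$ has the random-matrix limiting distribution if and only if $t$ is prime. In the bulk, the averaged autocorrelation function of a product of traceless operators on a fixed number $\ell\ge4t$ of adjacent sites is exactly of order $q^{-2\ell-4t(1-1/p)}$. For a single site, and even $t$ up to a small power of $q$, it is asymptotic to $\binom{t}{t/2}^2q^{-2t-2}/(t+2)$. The main tool is an exact cancellation among diagrams, enforced by causality.
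\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A many-body system with local interactions can resemble a random matrix only up to a point. Distant parts of a long system do not communicate in a short time, and local observables do not forget their initial values instantly. A solvable limit may hide both effects, and one would then like to know at what order they return.

A standard limit of this kind was introduced by Chan, De Luca and Chalker.\cite{CDC} They considered a Floquet chain of $L$ sites, each of dimension $q$, coupled by Haar-random gates. Taking $q\to\infty$ at fixed $L$ and time $t$, they found the spectral form factor of the circular unitary ensemble (CUE), and complete local relaxation in one period. They expected the form factor to grow with $L$ at finite $q$. They also computed the first non-zero term of the autocorrelation function at $t=2$ and $3$, and observed that it emerges only after cancellation of larger diagrams.

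Much of the later analytical work\cite{Chalker} has used the random phase model,\cite{RPM} in which the coupling between sites stays finite as $q\to\infty$. There the form factor is the partition function of a $t$-state Potts model. The Potts spin is the time shift between a Feynman history and its conjugate, and every domain wall has the same weight $e^{-\varepsilon t}$. These walls also determine autocorrelation functions,\cite{YGC} and they lead to a scaling function that has been proposed to be universal.\cite{CSHD} Garratt and Chalker\cite{GC} extended the picture to Haar gates, using a transfer matrix in the space direction whose $t$ leading eigenvalues they extracted numerically at $q=2$. Exact results are available for dual-unitary circuits,\cite{BKP} but there the form factor does not grow with $L$. For the original model, to our knowledge, neither the wall weights nor the leading term of the autocorrelation function has been obtained analytically for general $t$.

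Here we find the leading large-$q$ weight of every wall, at every fixed $t$. The weights are unequal. A wall across which the shift changes by $k$ has weight of order $q^{-2[t-\gcd(k,t)]}$, so the cheapest wall is selected by the least prime factor of $t$. This gives a necessary and sufficient condition on $L$ for CUE behaviour of the form factor, and the exact order of the autocorrelation function of a long operator string. We also obtain the leading term of the single-site autocorrelation function at all even times up to a small power of $q$. The difficulty is that these terms occur at an order in $1/q$ that grows with $t$, while individual diagrams contribute at much lower orders. We show that the lower orders cancel exactly.

All our results require $q$ to be large compared with a power of $t$. They do not describe qubit chains, or the limit $t\to\infty$ at fixed $q$.

We state the results in Sec.~\ref{results} and set up the expansion in Sec.~\ref{average}. Section~\ref{evaluation} explains the ideas behind the proofs, and Sec.~\ref{summary} lists what remains open. The proofs are completed in the appendices.

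\section{Model, observables and results}\label{results}

Bond $j$ joins sites $j$ and $j+1$ and carries a Haar-distributed $q^2\times q^2$ unitary $U_j$, independently for $1\le j<L$. The Floquet operator is
\be
W=W_2W_1,\quad W_1=\prod_{j\ \rm odd}U_j,\quad W_2=\prod_{j\ \rm even}U_j .
\ee
We write $\langle\ldots\rangle$ for the ensemble average and $\tr$ for the trace normalised by $\tr\openone=1$. Throughout, $t\ge2$ is an integer with least prime factor $p$, and
\be
\nu=t-t/p .
\ee
The letter $C$ denotes positive absolute constants, which may change from line to line. In statements made at fixed $t$, the constants in $O(\cdot)$ may depend on the fixed parameters.

\subsection{Spectral form factor}

The form factor is $K(t)=\langle|\Tr W^t|^2\rangle$. We prove the following.

(i) \emph{For $q\ge Ct^2$ there is a number $\lambda=\lambda(t,q)>0$ such that, uniformly in $t$ and $L\ge2$,}
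\be\label{Kmain}
K(t)=t\,\lambda^L\,[1+O(t^2/q)] .
\ee
\emph{At fixed $t$,}
\be\label{lambda}
\lambda=1+A_t\,q^{-2\nu}+O(q^{-2\nu-2}),
\ee
\emph{where $A_t\ge p-1$ is an integer. For even $t$ one has $A_t=\binom{t-1}{t/2}$, and $A_3=8$.}

The integer $A_t$ counts wall profiles, defined in Appendix~\ref{profiles}. The Thouless length $\xi=1/|\ln\lambda|$ is thus asymptotic to $q^{2\nu}/A_t$. For fixed $t$ and $q\to\infty$,
\be\label{iff}
K(t)\to t\quad\Longleftrightarrow\quad L/q^{2\nu}\to0 .
\ee
Since $\lambda>1$ for large $q$, we also confirm the growth with $L$ anticipated in Ref.~\onlinecite{CDC}.

The threshold is not monotonic in time. For $t=2,\ldots,9$ the exponent $2\nu$ is $2,4,4,8,6,12,8,12$. For example, if $L=q^7$ then
\be
K(5)\to5,\qquad K(6)\sim6\,e^{10q},\qquad K(7)\to7 .
\ee

Such a large average might be suspected to come from rare samples. The next result excludes this.

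(ii) \emph{If $t$ is fixed, $q\to\infty$ and $L/q^{2t}\to0$, then $|\Tr W^t|^2/K(t)$ converges in distribution to an exponential variable of mean one.}

Take $L$ of order $q^{2t-3}$. For prime $t$ we have $2\nu=2t-2$, and $|\Tr W^t|^2$ has the same limiting distribution as in the CUE. For composite $t$ we have $2\nu\le2t-4$, and $|\Tr W^t|^2$ is at least exponentially large in $q$ with probability tending to one.

The number $\lambda$ is the member $\omega=1$ of a family $\lambda_\omega$ of leading eigenvalues of a transfer matrix, labelled by the roots of $\omega^t=1$. These are the counterparts of the eigenvalues studied in Ref.~\onlinecite{GC}.

(iii) \emph{At fixed $t$ there are positive integers $A_{t,k}$ such that}
\be\label{spectrum}
\begin{aligned}
\lambda_\omega&=1+\sum_{k=1}^{t-1}\omega^k\mu_k+O(q^{-2t}),\\
\mu_k&=A_{t,k}\,q^{-2[t-\gcd(k,t)]}\,[1+O(q^{-2})].
\end{aligned}
\ee
\emph{If a chain of even length is closed into a ring by one further Haar gate, and $q\to\infty$ with $L/\xi\to\eta<\infty$, then}
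\be\label{ring}
\frac{K_{\rm ring}(t)}{t}\to
\begin{cases}
\cosh\eta & p=2,\\
\frac13\left(e^{\eta}+2e^{-\eta/2}\right) & p=3.
\end{cases}
\ee

The scaling functions (\ref{ring}) are those of a two-state and a three-state chain, however large the fixed value of $t$. In this limit the Haar circuit is therefore not described by the $t$-state Potts form of Refs.~\onlinecite{RPM,CSHD}. The numerical tests of that form used $q=2$ and $3$, which lie outside our range.

The exponent $2\nu$ remains meaningful when $t$ grows with $q$.

(iv) \emph{For every $t\ge2$ and every integer $Q\ge Ct^2$,}
\be\label{finiteq}
\left(\frac{q}{Ct^2}\right)^{2\nu}\le\xi\le t^{Ct}q^{2\nu},
\ee
\emph{where the lower bound holds for all integers $q\in[Q,2Q]$ and the upper bound for at least $99\%$ of them.}

For those values of $q$, $\ln\xi=2\nu\ln q+O(t\ln t)$. We do not determine the sign of $\lambda-1$ in this wider range.

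\subsection{Dynamics}

Let $I$ be an interval of $\ell$ sites, with more than $2t$ sites of the chain on each side. For $x\in I$ let $O_x$ be a Hermitian operator on site $x$ with $\tr O_x=0$ and $\tr O_x^2=1$. Put $O_I=\prod_{x\in I}O_x$ and
\be
G_\ell(t)=\langle\tr[W^{-t}O_IW^tO_I]\rangle .
\ee

\subsubsection{Local relaxation}

For even $t$ define the Narayana number
\be
{\cal N}_t=\frac{1}{t+2}\binom{t}{t/2}^2\sim\frac{2}{\pi}\,\frac{4^t}{t^2},
\ee
and put ${\cal N}_t=0$ for odd $t$.

(v) \emph{There is an absolute constant $\kappa\ge4$ such that, for all $t\ge2$ and $q\ge t^\kappa$,}
\be\label{local}
\left|G_1(t)-{\cal N}_t\,q^{-2t-2}\right|\le t^\kappa\,4^t\,q^{-2t-4}.
\ee

At even times the relative error is $O(q^{-1/2})$ throughout this range. Relaxation is then no faster and no slower than $(4/q^2)^t$, up to a prefactor of order $(qt)^{-2}$. The same exponential factor governs the large-$q$ purity found in Ref.~\onlinecite{CDC}.

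The values quoted in Ref.~\onlinecite{CDC} for $t=2$ and $3$ are $q^{-7}$ and $16q^{-11}$. (With our normalisation only even powers occur, and $G_1(2)\sim q^{-6}$. The quoted values appear to correspond to $\Tr O_x^2=1$ on one site.) They suggest a loss of $q^{-4}$ per period. This pattern ends at the next step, since $G_1(4)\sim6q^{-10}$ and $G_1(6)\sim50q^{-14}$. At odd times (\ref{local}) is only an upper bound, and we do not find the leading term.

\subsubsection{Relaxation of operator strings}

For long strings the order can be found at all times.

(vi) \emph{For fixed $t\ge2$ and fixed $\ell>4\nu$ there is an integer $B\ge p-1$, depending on $t$ and $I$, such that}
\be\label{string}
G_\ell(t)=B\,q^{-2\ell-4\nu}\,[1+O(q^{-2})].
\ee

In particular, for large $q$ a long string has \emph{less} average memory of its initial value at $t=5$ than at $t=6$. In the random phase model, by contrast, the order in $q$ is the same at all $t\ge2$.\cite{YGC}

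\section{Ensemble averaging}\label{average}

We treat operators as vectors with inner product $(X,Y)=\tr X^\dagger Y$, and write $z=1/q$. The maps $X\mapsto U_jXU_j^\dagger$ and $X\mapsto WXW^\dagger$ are denoted by ${\cal U}_j$ and ${\cal W}$, so that $|\Tr W^t|^2=\Tr{\cal W}^t$. The projector onto the identity operator of one site is $\Pi$.

The trace $\Tr{\cal W}^t$ is a network on a cylinder with layers $y=1,\ldots,2t$. It has a \emph{vertex}, representing one use of a gate, at each bond $j$ and layer $y\equiv j\pmod2$. We label the vertex by $(j,r)$, with $r=(y-j)/2\in\mathbb Z_t$. Site $j+1$ carries the directed wires
\be
(j,r)\to(j+1,r),\qquad(j+1,r)\to(j,r+1),
\ee
which we call right and left wires. Right wires join into $t$ \emph{right rays}, labelled by $r$. Left wires join into $t$ \emph{left rays}, labelled by $r+j$. Each ray has one vertex on each bond. Wires from layer $2t$ to layer $1$ are called \emph{closing} wires.

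For the $n$-th moment we use $n$ replicas of the network, so that each bond has $N=nt$ labels. Let $c$ be the permutation $r\mapsto r+1$ in every replica, and put $\tilde\sigma=c\sigma c^{-1}$. The permutations commuting with $c$ form a group $H$ of order $t^nn!$. For $n=1$ they are the powers of $c$.

Let $|\pi|$ be the least number of transpositions with product $\pi$, and $d(\sigma,\tau)=|\sigma^{-1}\tau|$. The normalised permutation operators on $N$ copies of a site are vectors $|\sigma\rangle$ with overlaps $z^{d(\sigma,\tau)}$. The Weingarten formula\cite{CS} and its monotone expansion\cite{MN} state that
\be\label{Wg}
\begin{aligned}
\langle{\cal U}_j^{\otimes N}\rangle&=\sum_{\sigma,\tau}w(\tau^{-1}\sigma)\,|\sigma,\sigma\rangle\langle\tau,\tau|,\\
w(\pi)&=\sum_{u}(-z^2)^{|u|}.
\end{aligned}
\ee
Here any total order of the labels is fixed, and $u$ runs over words $(a_1b_1)\cdots(a_mb_m)$ with product $\pi$, subject to $a_i<b_i$ and $b_1\le\cdots\le b_m$. The transpositions are the \emph{letters} of $u$, and $|u|=m$ is their number. There are at most $(N^2/2)^m$ words of length $m$, so the series converges absolutely for $q\ge N$.

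A \emph{diagram} assigns to each bond an input permutation $\tau_j$ and a word $u_j$, and hence an output permutation $\sigma_j=\tau_ju_j$. Site $j+1$ contributes the factor
\be\label{siteweight}
z^{d(\sigma_j,\tau_{j+1})+d(\tilde\sigma_{j+1},\tau_j)},
\ee
and an end site next to bond $j$ contributes $z^{d(\tilde\sigma_j,\tau_j)}$. A vertex is \emph{active} if its label is moved by $\tau_j$ or occurs in $u_j$.

We say that a bond is \emph{frozen} at $h\in H$ if its gates are replaced by $|h,h\rangle\langle h,h|$. Then $\sigma_j=\tau_j=h$ and the word is empty. If both end bonds are frozen, the end sites contribute one and can be dropped. A diagram then has weight $(-1)^{\sum_j|u_j|}z^D$, with \emph{cost} $D=D_++D_-$ given by
\be\label{cost}
\begin{aligned}
D_+&=\sum_j\left[|u_j|+d(\sigma_j,\tau_{j+1})\right],\\
D_-&=\sum_j\left[|u_j|+d(\tilde\sigma_{j+1},\tau_j)\right].
\end{aligned}
\ee

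Both parts are lengths of walks in the symmetric group, a step being right multiplication by a transposition. Fix once and for all a shortest walk between each pair of permutations. The \emph{right walk} is
\be
\cdots\to\tau_j\to\sigma_j\to\tau_{j+1}\to\cdots ,
\ee
where we follow the letters of $u_j$ at a bond and the fixed shortest walk at a site. It has length $D_+$, and its steps exchange right rays. With the notation $\pi_j'=c^j\pi_jc^{-j}$, the \emph{left walk} is
\be
\cdots\to\tau'_{j+1}\to\sigma'_{j+1}\to\tau'_j\to\cdots .
\ee
It has length $D_-$, and its steps exchange left rays. Both walks run forwards in time, and each letter is a step of both.

This gives the \emph{wall bound}. Suppose that two bonds have empty words and permutations $\id$ and $h\in H$. By the triangle inequality, the part of the diagram between them costs at least $2|h|$. If equality holds, every step of both walks, read from the $\id$ end, increases $|\pi|$. Read in this way, the two walks cross each bond in opposite senses. Hence $|\sigma_j|=|\tau_j|+|u_j|$ and $|\tau_j|=|\sigma_j|+|u_j|$. So a wall of cost $2|h|$ contains no letters and has positive weight.

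\section{Diagrammatic evaluation of results}\label{evaluation}

\subsection{Spectral form factor}

At $z=0$ the only diagrams are those with the same power of $c$ on every bond. These are the $t$ diagrams of Ref.~\onlinecite{CDC}. Since $|c^k|=t-\gcd(k,t)$, the wall bound shows that a wall between two such domains costs at least $2\nu$.

This alone does not give (\ref{lambda}), because a domain also supports fluctuations of small cost. A single transposition on a single bond costs only $4$, whatever the value of $t$. We show in Appendix~\ref{cancel} that all fluctuations of cost less than $2t$ cancel. Summing over diagrams with prescribed inactive vertices is the same as replacing those gates by completely depolarising channels. If a whole ray is replaced, no non-trivial operator can return to its starting position. So a surviving fluctuation meets all $2t$ rays, and each ray costs at least one unit. As $2\nu<2t$, the walls dominate. A transfer matrix makes the conclusion uniform in $L$ (Appendix~\ref{sff}).

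The walls have a simple interpretation. The permutation $c^{t/p}$ has $t/p$ cycles of length $p$. It treats the $t$ periods as $p$ copies of an evolution lasting $t/p$ periods, and permutes the copies cyclically. This is the boundary condition for the $p$-th R\'enyi entropy. Indeed, the weight $q^{-2(\alpha-1)t'}$ of a R\'enyi-$\alpha$ membrane of duration $t'$ (Refs.~\onlinecite{CDC,ZN}) equals $q^{-2\nu}$ for $\alpha=p$ and $t'=t/p$. The cheapest wall is an entanglement membrane wrapped around the time circle, and its R\'enyi index has to divide $t$.

For higher moments, $H$ also exchanges replicas. The associated walls were identified in Ref.~\onlinecite{GC} as the source of non-Gaussian statistics. Here they cost at least $2t$, which accounts for the range of (ii).

\subsection{Relaxation of observables}\label{relax}

The ensemble is invariant under conjugation by single-site unitaries. Twirling, as in Ref.~\onlinecite{Sunderhauf}, therefore replaces the projector onto $O_x$ by $(1-\Pi)/(q^2-1)$. This gives
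\be\label{twirl}
(q^2-1)^\ell G_\ell(t)=\Big\langle\Tr\Big[{\cal W}^t\bigotimes_{x\in I}(1-\Pi)\bigotimes_{x\notin I}\Pi\Big]\Big\rangle .
\ee
The end bonds lie outside the light cone of $I$, so they may be frozen at $\id$.

Inserting $\Pi$ on the closing wire of site $x$ reconnects the two strands of that wire and divides by $q$. The reconnection splits a loop if the strands lie on the same loop, and merges two loops otherwise. So it multiplies the weight by
\be\label{theta}
\theta_x\in\{1,z^2\}.
\ee
We have $\theta_x=1$ if either end of the wire is inactive. We have $\theta_x=z^2$ if all the permutations on the two adjacent bonds equal the same $c^k\ne\id$.

A long string thus forces a domain with non-zero shift, bounded by two walls (Appendix~\ref{strings}). For one site, the surviving active sets are unions of causal paths from the initial to the final operator. The cheapest is a tube that repeats after $t/2$ periods, with its two halves paired. Counting the tubes gives ${\cal N}_t$ (Appendix~\ref{single}). Similar tubes describe mean-square correlators in circuits that are random in time.\cite{NRVZ}

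\section{Summary and outlook}\label{summary}

At each fixed time we have found the exact range of system sizes over which the large-$q$ form factor of Ref.~\onlinecite{CDC} survives. We have also found the order at which complete relaxation fails, for long strings at all times and for single sites at even times. One consequence is that the model has no single wall tension when $q\to\infty$ is taken first. The limit of $\ln\xi/(t\ln q)$ is $2(1-1/p)$, which takes each of the values $1,4/3,8/5,\ldots$ at infinitely many times.

Three questions remain open here. The first is the leading term of $G_1(t)$ at odd $t\ge5$. The second is whether the exceptional values of $q$ can be removed from (\ref{finiteq}). The third is whether, and at what time, the dependence on $p$ disappears when $q$ is held fixed.

\appendix

\section{Cancellation of diagrams}\label{cancel}

Consider a network whose end bonds are frozen. To \emph{erase} a vertex is to replace its gate by $\Pi\otimes\Pi$. Let $V$ be the set of vertices of one replica on unfrozen bonds. For $S\subseteq V$, let $F(S)$ be the averaged network with $V\setminus S$ erased.

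Apply (\ref{Wg}) to the remaining labels of a bond, with the induced order. Their words are exactly the original words that avoid the erased labels. An erased label acts like a fixed point of $\sigma_j$ and $\tau_j$. Hence $F(S)$ is the sum of the original diagrams in which $V\setminus S$ is inactive. By inclusion and exclusion, the diagrams whose active set in $V$ is exactly $R$ sum to
\be\label{mobius}
\hat F(R)=\sum_{S\subseteq R}(-1)^{|R\setminus S|}F(S).
\ee

In both applications below, the frozen permutations fix every label of the chosen replica. Its vertices on the end bonds are then effectively erased. Let ${\cal W}_S$ be its evolution through the $2t$ layers with only $S$ retained.

Given an initial operator $X$, call a vertex \emph{reached} if it ends a directed path in $S$ that starts in layer $1$ on a bond touching the support of $X$. Paths here do not use closing wires. After each layer, the evolved operator is supported on the outputs of the reached vertices of that layer. This follows by induction, since an erased vertex always outputs the identity, and a unitary gate maps the identity to itself.

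\subsection{Closed traces}\label{closed}

We claim that $\Tr{\cal W}_S=1$ if $S$ misses some ray. Evaluate the trace in a product basis whose factors are traceless or the identity. The identity contributes one. Suppose that another basis element $X$ contributes, and let $x$ be the leftmost site of its support. Then $x$ is an output of a reached vertex in layer $2t$. So $S$ contains a path of $2t-1$ wires from a bond $j\ge x-1$ to a bond $j'\le x$. At least $t-1$ of these are left wires, and each raises $r$ by one. The path therefore meets every right ray. The rightmost site gives a path meeting every left ray, which proves the claim.

Now take bonds $0,\ldots,m$ and $n$ replicas. Freeze bond $0$ at $\id$ and bond $m$ at $h\in H$, and call the averaged network $Z_m^{(n)}(h)$. Suppose that $h$ fixes every label of one replica, and let $h'$ be its restriction to the others. Then, at fixed $t$, $n$ and $m$,
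\be\label{spectator}
Z_m^{(n)}(h)=Z_m^{(n-1)}(h')+O(z^{2t}),\qquad Z_m^{(0)}=1 .
\ee

To see this, note that before averaging the chosen replica contributes a separate factor $\Tr{\cal W}_S$. If $R\ne\emptyset$ misses a ray, then $F(S)=F(\emptyset)$ for all $S\subseteq R$, and so $\hat F(R)=0$. This holds for all large integers $q$, hence identically in $z$. The term $R=\emptyset$ is $Z_m^{(n-1)}(h')$.

In the remaining terms, every ray of the replica has an active vertex, and so occurs in a step of its walk. It must occur in at least two steps, since one step would change its image and it is fixed at both ends of the walk. A step involves two rays. Hence $D_\pm\ge t$, which proves (\ref{spectator}).

\subsection{A single observable}\label{routes}

Let $F$ be the right side of (\ref{twirl}) with $I=\{x\}$. Adding the term with $\Pi$ at site $x$ changes $F(S)$ by the constant one, and so leaves $\hat F(R)$ unchanged for $R\ne\emptyset$. For such $R$ we may therefore drop the insertion at $x$. Also $\hat F(\emptyset)=0$.

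Let the closing wire of $x$ run from $v_{\rm out}$ to $v_{\rm in}$. A \emph{route} is a directed path from $v_{\rm in}$ to $v_{\rm out}$ through layers $1,\ldots,2t$.

Suppose that $v\in S$ lies on no route in $S$. Either $v$ is not reached, or $S$ has no path from $v$ to $v_{\rm out}$. In the first case both inputs of $v$ are the identity, and erasing $v$ has no effect. In the second case the same holds for the adjoint evolution. Thus $F(S)=F(S\setminus\{v\})$.

If $v\in R$ lies on no route in $R$, the terms of (\ref{mobius}) consequently cancel in pairs. Only unions of routes survive. Such a union meets layer $1$ only at $v_{\rm in}$, and layer $2t$ only at $v_{\rm out}$. Every other closing wire has an inactive end, so its factor (\ref{theta}) is one. We obtain the exact formula
\be\label{routesum}
(q^2-1)G_1(t)={\sum}'(-1)^{\sum_j|u_j|}z^D ,
\ee
where the sum is over diagrams whose active set is a non-empty union of routes.

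\section{Spectral form factor}\label{sff}

\subsection{Transfer matrix}\label{transfer}

For pairs $s=(\sigma,\tau)$ of permutations of $N=nt$ labels, put
\be
\begin{aligned}
T(s_1,s_2)&=z^{d(\sigma_1,\tau_2)+d(\tilde\sigma_2,\tau_1)}\,w(\tau_2^{-1}\sigma_2),\\
{\bf b}(s)&=z^{d(\tilde\sigma,\tau)},\qquad{\bf a}(s)={\bf b}(s)\,w(\tau^{-1}\sigma).
\end{aligned}
\ee
By (\ref{siteweight}), $K_n\equiv\langle|\Tr W^t|^{2n}\rangle={\bf a}\,T^{L-2}\,{\bf b}$. We regard $z$ as a complex variable and use the maximum-row-sum norm. The action $s\mapsto(h\sigma,h\tau)$ of $H$ commutes with $T$ and fixes $\bf a$ and $\bf b$.

At $z=0$ the matrix acts as
\be
(T_0f)(\sigma,\tau)=\delta_{\tau,\tilde\sigma}\,f(\sigma,\sigma).
\ee
Hence $T_0^2=T_0^3=E_0$, the coordinate projector onto the states $(h,h)$ with $h\in H$. It follows that
\be
(\zeta-T_0)^{-1}=\frac{E_0}{\zeta-1}+\frac{1-E_0}{\zeta}+\frac{T_0-E_0}{\zeta^2}.
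\ee
This is bounded by an absolute constant outside the open discs of radius $1/4$ about $0$ and $1$.

The identity $\sum_\pi|z|^{|\pi|}=\prod_{i<N}(1+i|z|)$ and the bound on the number of words give $\|T-T_0\|\le CN^2|z|$ for $|z|\le N^{-2}$. Put $z_0=\epsilon/N^2$, with $\epsilon$ a small absolute constant. For $|z|\le2z_0$, a Neumann series bounds the resolvent of $T$ outside the same discs. Integration around the two circles gives an analytic spectral projector $E$, equal to $E_0$ at $z=0$, with
\be\label{gap}
\|E\|\le C,\qquad\|T^m(1-E)\|\le C4^{-m}.
\ee
Moreover $T^2(1-E)$ vanishes at $z=0$. So at fixed $N$ and $m$,
\be\label{nil}
T^m(1-E)=O(z^{\lfloor m/2\rfloor}).
\ee

On $H$-invariant functions $E_0$ has rank one, and therefore so does $E$. Let $\Lambda_n(z)$ be the corresponding eigenvalue. It is analytic, real for real $z$, and satisfies $|\Lambda_n-1|<1/4$ and $\Lambda_n(0)=1$. For $n=1$ the same rank argument applies in each sector $f(c\sigma,c\tau)=\omega f(\sigma,\tau)$ and defines $\lambda_\omega$. We set $\lambda=\Lambda_1$.

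The pair $(\tau^{-1}\sigma,\tau^{-1}\tilde\sigma)$ determines $\sigma^{-1}c\sigma$, and so determines $s$ up to the action of $H$. Hence $\sum_s|{\bf a}(s)|\le C|H|$, while $|{\bf b}(s)|\le1$. By (\ref{gap}), the analytic function $K_n/(|H|\Lambda_n^L)$ is bounded by $C$ on $|z|\le z_0$, for every $L$. It equals one at $z=0$. The Schwarz lemma gives
\be\label{moments}
K_n=n!\,t^n\Lambda_n^L\,[1+O(N^2/q)]
\ee
with an absolute constant. For $n=1$ this is (\ref{Kmain}).

\subsection{Leading eigenvalues}

Fix $t$, $n$ and $m\ge4t$. The entry of $T^m$ between $(\id,\id)$ and $(h,h)$ is $w(\id)Z_m^{(n)}(h)$. By (\ref{nil}),
\be\label{extract}
\sum_{h\in H}Z_m^{(n)}(h)=\gamma\,\Lambda_n^m+O(z^{2t}),
\ee
where $\gamma(z)$ is analytic and independent of $m$, with $\gamma(0)=1$. In the same way, writing $Z_m=Z_m^{(1)}$,
\be\label{extractomega}
\sum_{k=0}^{t-1}\omega^kZ_m(c^k)=\gamma_\omega\lambda_\omega^m+O(z^{2t}).
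\ee

By (\ref{spectator}), $Z_m(\id)=1+O(z^{2t})$. For $k\ne0$ we have $|c^k|\ge t/2$, so the wall bound gives $Z_m(c^k)=O(z^t)$. Dividing (\ref{extractomega}) at $m+1$ by (\ref{extractomega}) at $m$ now gives the first line of (\ref{spectrum}), with
\be\label{mu}
\mu_k=Z_{m+1}(c^k)-Z_m(c^k).
\ee

Next let $n$ be general. If $h\in H$ moves one label of a replica, it moves all $t$ of them. If it does so in two replicas, then $|h|\ge t$ and $Z_m^{(n)}(h)=O(z^{2t})$. Any other $h$ is a shift within a single replica, and (\ref{spectator}) removes the remaining replicas. Hence
\be
\begin{aligned}
\sum_hZ_m^{(n)}(h)&=1+n\sum_{k\ne0}Z_m(c^k)+O(z^{2t})\\
&=\Big[\sum_kZ_m(c^k)\Big]^n+O(z^{2t}).
\end{aligned}
\ee
Taking ratios in (\ref{extract}) gives $\Lambda_n=\lambda^n+O(z^{2t})$. By (\ref{moments}), $K_n/K_1^n\to n!$ for every $n$ whenever $Lq^{-2t}\to0$. These moments determine the exponential distribution, and (ii) follows.

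\subsection{Wall profiles}\label{profiles}

Write $\pi\preceq\rho$ if $|\pi|+d(\pi,\rho)=|\rho|$. By the wall bound, the coefficient of $z^{2|c^k|}$ in $Z_m(c^k)$ is the number of sequences $\id=\pi_0,\ldots,\pi_m=c^k$ with
\be\label{chain}
\pi_j\preceq\pi_{j+1},\qquad\pi_j\preceq\tilde\pi_{j+1}.
\ee

If $|\pi_j|=|\pi_{j+1}|$, then $\pi_j=\pi_{j+1}=\tilde\pi_{j+1}$. This permutation is a power $c^i$ with $|c^i|+|c^{k-i}|=|c^k|$. Non-trivial powers have length in $[t/2,t)$, so it is $\id$ or $c^k$. Each sequence therefore consists of a run of $\id$, a strictly increasing passage from $\id$ to $c^k$, and a run of $c^k$.

Call the passage a \emph{profile}, and let $A_{t,k}$ be the number of profiles. The one-step profile shows that $A_{t,k}\ge1$. A profile with $g<t$ steps has $m-g+1$ possible positions, so it contributes one to the difference (\ref{mu}). All costs are even, because $D_+$ and $D_-$ both have the parity of $|c^k|$. This proves the second line of (\ref{spectrum}).

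The minimum of $t-\gcd(k,t)$ over $0<k<t$ is $\nu\le t-1$. It is attained at the $p-1$ non-zero multiples of $t/p$. We obtain (\ref{lambda}), with
\be
A_t=\sum_{i=1}^{p-1}A_{t,it/p}.
\ee

For even $t$, the permutations $\pi\preceq c^{t/2}$ are the products of subsets of the transpositions $(r,r+t/2)$, with $r\in\mathbb Z_{t/2}$. Let $a_r$ be the first bond at which transposition $r$ is present. The second condition in (\ref{chain}) reads $a_{r+1}-a_r+1\ge0$. These $t/2$ integers have sum $t/2$, are otherwise free, and determine the profile. Hence $A_t=\binom{t-1}{t/2}$.

For $t=3$, a profile from $\id$ to $c^{\pm1}$ is either direct or passes through one of three transpositions. So $A_3=8$, which completes the proof of (i).

\subsection{Periodic boundary conditions}

On going once around a ring, the labels $r$ shift by $L/2$. Thus $K_{\rm ring}=\Tr(T^L\Gamma)$, where $\Gamma$ conjugates both $\sigma$ and $\tau$ by a power of $c$. It commutes with $T$ and with $H$. So it multiplies each leading eigenvector by a root of unity, which is continuous in $z$ and equals one at $z=0$.

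The rest of the trace is at most $(t!)^2\|T^2(1-E)\|^{L/2}$ in modulus, and tends to zero as $q\to\infty$. Hence $K_{\rm ring}=\sum_\omega\lambda_\omega^L+o(1)$. Inverting all permutations in (\ref{chain}) shows that $A_{t,k}=A_{t,t-k}$. Substitution of (\ref{spectrum}) now gives (\ref{ring}).

\subsection{Bounds at finite $q$}

We combine the order of vanishing at $z=0$ with an a priori bound. This strategy is familiar from the polynomial method in random matrix theory,\cite{CGTV,MdS} and the lower estimate below is a version of Cartan's minimum-modulus argument.\cite{Levin}

Take $n=1$. The function $\lambda-1$ vanishes to order $2\nu$ and is bounded by $1/4$. So $|\lambda-1|\le\frac14(|z|/z_0)^{2\nu}$, which gives the lower bound on $\xi$ in (\ref{finiteq}).

Put $f=(\lambda-1)/(A_tz^{2\nu})$. Then $f(0)=1$ and $|f|\le M\equiv z_0^{-2t}$ on $|z|\le z_0$, with $\ln M\le Ct\ln t$. Let $z_1,\ldots,z_g$ be the zeros of $f$ in $|z|\le z_0/2$. Jensen's formula gives $g\le\log_2M$.

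The function $f_1=f/\prod_{i=1}^g(1-z/z_i)$ has $f_1(0)=1$ and no zeros in that smaller disc. Each factor $1-z/z_i$ has modulus at least one on $|z|=z_0$, so $|f_1|\le M$. Harnack's inequality, applied to $\ln(M/|f_1|)$, gives $|f_1|\ge M^{-2}$ for $|z|\le z_0/4$. For $q\in[Q,2Q]$ with $Q\ge4/z_0$ we therefore have
\be\label{cartan}
-\ln|f(1/q)|\le2\ln M+\sum_{i=1}^g\ln^+\frac{2Q}{|q-1/z_i|}.
\ee

Discard the at most $2g$ integers at distance less than one from some $1/z_i$. Summed over the other integers, each logarithm on the right of (\ref{cartan}) gives at most $CQ$. By Markov's inequality, the sum over $i$ is at most $Cg$ for all but $Q/200$ of them. Also $2g\le Q/200$ when $Q\ge Ct^2$. Thus $|f(1/q)|\ge t^{-Ct}$ for at least $99\%$ of the integers in the interval. Since $A_t\ge1$, this proves (iv).

\section{Relaxation of a local observable}\label{single}

We evaluate (\ref{routesum}). A route, together with the closing wire of $x$, is a loop containing $t$ wires of each kind. Every diagram in the sum therefore has two properties.

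(a) Each ray contains an active vertex. For each $r$, some left wire joins active vertices on the right rays $r$ and $r+1$.

(b) Each active vertex has an active predecessor and an active successor on the cylinder.

\subsection{Regular rays}

For each walk, form a graph on its $t$ rays with one edge for every step. By (a) no ray is isolated. Steps in different components commute, so the steps of each component form a closed walk by themselves.

A component with $m$ rays has at least $2(m-1)$ steps. Indeed, the $m-1$ steps that join previously unconnected parts all increase $|\pi|$, and a closed walk has equally many increases and decreases.

Define the \emph{excess} of a component as its number of steps minus $m$. It is at least $m-2\ge0$. The total excess of the two graphs is
\be
\Delta=D-2t\ge0,
\ee
which is even. A component of zero excess consists of two rays and two steps. A component of excess $a\ge1$ has $m+a\le2a+2\le4a$ steps.

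No letter can lie in components of zero excess in both graphs. Suppose that one did, and let $v$ be a vertex that it involves. If the permutation just before the letter fixes $v$, the letter is the first step of both components. Both predecessors of $v$ are then inactive. Otherwise it is the last step of both components, and both successors of $v$ are inactive. Either case contradicts (b). It follows that there are at most $4\Delta$ letters.

Call a component, and its rays and steps, \emph{regular} if it has zero excess and contains no letter. The two graphs together have at most $4\Delta+2\cdot4\Delta=12\Delta$ irregular steps. In each graph, irregular rays are no more numerous than irregular steps.

A regular ray is active on an interval of bonds. There both $\sigma_j$ and $\tau_j$ exchange it with its partner, which has the same interval. Write the partner of a regular right ray $r$ as $r+\delta(r)$.

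Call $r\in\mathbb Z_t$ \emph{good} if the right rays $r$ and $r+1$ are regular and $\delta(r)=\delta(r+1)$. At most $24\Delta$ values of $r$ are bad. To see this, suppose that both rays are regular, and take a left wire as in (a), from $(j+1,r)$ to $(j,r+1)$. Its left ray $l$ satisfies
\be
\sigma'_{j+1}(l)=l+\delta(r),\qquad\tau'_j(l)=l+\delta(r+1).
\ee
If these differ, a step of the left walk at that site involves $l$. Both ends of the wire are active, so this step is irregular. Each irregular left step, and each irregular right ray, accounts for at most two bad values.

\subsection{Leading diagrams}

If $\Delta=0$, there are no letters and every $r$ is good. Then $\delta$ is constant, and $r\mapsto r+\delta$ is an involution without fixed points. So $t$ is even and $\delta=t/2$. The diagram has weight $+z^{2t}$ and is determined by its active set, which is invariant under translation by $t$ layers.

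Let $R_0$ be the part of this set in layers $1,\ldots,t$. Its only vertex in layer $t$ is the translate of $v_{\rm out}$. So $R_0$ is a union of paths of $t-1$ wires, between two fixed vertices on adjacent bonds. Its leftmost vertices in successive layers form such a path, as do its rightmost vertices. For a vertex between these paths, the right ray through it meets the left path no later, and the right path no earlier. Since rays are active on intervals, $R_0$ is the entire region between the two paths.

Conversely, take any two such paths, one weakly to the left of the other. Take the region between them together with its translate, and exchange each vertex with its translate. The active set is a union of routes. Between consecutive layers exactly two wires have just one active end, one on each side. These $4t$ wires form $2t$ pairs of translates, and each pair costs one unit. So $D=2t$.

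The number of pairs of paths is given by the reflection principle:\cite{GV}
\be
\binom{t-1}{t/2}^2-\binom{t-1}{t/2-1}\binom{t-1}{t/2+1}={\cal N}_t .
\ee

\subsection{Remaining diagrams}

We show that at most $4^tt^{C\Delta}$ diagrams have a given $\Delta>0$. Let $a_r$ and $b_r$ be the first and last bonds at which right ray $r$ is active. All active vertices lie within $t+1$ bonds of $x$. Record the following data.

(1) The ordered list of irregular steps of the right walk, with the bond or site at which each occurs. There are at most $12\Delta$ entries, with at most $Ct^3$ choices for each.

(2) The bad values of $r$, and the function $\delta$. Since $\delta$ can change only at a bad value, there are at most $t^{C\Delta}$ choices.

(3) The sequences $a_r$ and $b_r$.

These data determine the diagram. All letters appear in (1). Each $\tau_j$ is the product of the preceding irregular steps and of the transpositions of the regular pairs that are active at $j$.

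It remains to count (3). By (b), the vertex $(a_{r+1},r+1)$ has the active predecessor $(a_{r+1}+1,r)$. Likewise $(b_r,r)$ has the active successor $(b_r-1,r+1)$. Hence
\be
\alpha_r=a_{r+1}-a_r+1,\qquad\beta_r=b_{r+1}-b_r+1
\ee
are non-negative integers, and each sequence has sum $t$.

The map $r\mapsto r+\delta(r)$ groups the good values into pairs with equal $\alpha_r$ and equal $\beta_r$. Taking one member of each pair, the $\alpha_r$ form a list of at most $t/2$ non-negative integers with sum at most $t/2$. There are at most $2^t$ such lists, and the same holds for $\beta_r$. The values at bad $r$, together with $a_0$ and $b_0$, give at most $t^{C\Delta}$ further choices. This proves the bound.

Summing over even $\Delta\ge2$ in (\ref{routesum}), we find
\be
\big|(q^2-1)G_1(t)-{\cal N}_tz^{2t}\big|\le4^tz^{2t}\sum_{\Delta\ge2}(t^Cz)^\Delta .
\ee
Since ${\cal N}_t\le4^t$, this gives (\ref{local}) for a sufficiently large $\kappa$.

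\section{Relaxation of operator strings}\label{strings}

By Sec.~\ref{relax}, a diagram in (\ref{twirl}) has weight
\be\label{stringweight}
(-1)^{\sum_j|u_j|}z^D\prod_{x\in I}(1-\theta_x)\prod_{x\notin I}\theta_x ,
\ee
with $D$ even. Divide the cost among sites by assigning to site $j+1$ the non-negative integer
\be
|u_j|+|u_{j+1}|+d(\sigma_j,\tau_{j+1})+d(\tilde\sigma_{j+1},\tau_j).
\ee

Suppose that the weight is non-zero and $D\le4\nu$. Since $\ell>4\nu$, some site $x\in I$ has cost zero. Its two bonds have empty words and a common permutation commuting with $c$, say $c^k$. If $k=0$, then $\theta_x=1$ and the weight vanishes. So $k\ne0$.

The wall bound, applied on both sides of $x$, gives $D\ge4|c^k|\ge4\nu$. Equality holds, and so the diagram has no letters. Thus (\ref{twirl}) has no terms below order $z^{4\nu}$, and each diagram contributes $0$ or $+1$ to the coefficient of $z^{4\nu}$.

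Finally, let $k$ be a non-zero multiple of $t/p$. Put $c^k$ on every bond touching $I$ and $\id$ on all others, with empty words. This diagram has $D=4\nu$, with $\theta_x=z^2$ on $I$ and $\theta_x=1$ elsewhere. It contributes $+1$. The coefficient is therefore an integer $B\ge p-1$, and (\ref{string}) follows.

\end{document}
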